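\documentclass[12pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{An elementary proof of the optimal mean-width bound\\
for isotropic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Bizeul's theorem that a convex body
$K\subset\R^n$, $n\geq2$, with barycenter zero and identity covariance
satisfies
\[
  M^*(K)\leq C\sqrt{n\log n}.
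\]
We obtain $C=53$, without assuming symmetry. The proof adds up
$O(\log n)$ independent copies of the score of the uniform measure on
$K$ convolved with a Gaussian. Besides integration by parts, it needs
only Pr\'ekopa's theorem and the Golden-Thompson inequality. It uses
no stochastic localization, no optimal transport, and no bound on the
third-moment, thin-shell, slicing or KLS constants.
\end{abstract}

\section{Introduction}

Let $n\geq2$, and let $K\subset\R^n$ be a convex body, that is, a
compact convex set with an interior point. Write $X_K$ for a uniform
random point of $K$. We call $K$ isotropic when
\[
  \E X_K=0,
  \qquad
  \E\,X_K\otimes X_K=\Id.
\]
This is the probabilistic normalization, in which the volume of $K$ is
not prescribed. The support function and the mean-width of $K$ are
\[
  h_K(x)=\max_{y\in K}\ip{x}{y},
  \qquad
  M^*(K)=\E h_K(\Theta),
\]
with $\Theta$ uniform on the unit sphere. The purpose of this note is
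to prove the main theorem of Bizeul~\cite{Bizeul} by elementary means.

\begin{theorem}[Bizeul]\label{thm_main}
Every isotropic convex body $K\subset\R^n$, $n\geq2$, satisfies
\[
  M^*(K)\leq C\sqrt{n\log n},
\]
where $C$ is a universal constant. One may take $C=53$.
\end{theorem}

The cross-polytope shows that the order of magnitude is correct. The
theorem improved E.~Milman's bound $C\sqrt n\log^2n$ from~\cite{Milman}.
Together with the mean-norm estimate of Bizeul and
Klartag~\cite{BizeulKlartag}, which we do not reprove, it gives the
bound $M(K)M^*(K)\leq C\log n$ of~\cite{Bizeul}.

The original proof combines a heat-flow inequality with the comparison
of Eldan and Lehec~\cite{EldanLehec} between log-concave and Gaussian
vectors. That comparison comes from stochastic localization, and it
involves a third-moment parameter $\kappa_n$. Bounding $\kappa_n$ in
turn requires the anisotropic thin-shell inequality, proved through
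moment measures and the Monge-Amp\`ere
equation~\cite{ChenKlartag,Letwin}.

Recently, Brazitikos~\cite{Brazitikos} recovered
Theorem~\ref{thm_main}, among many other estimates, from a Gaussian
comparison for sums of independent log-concave vectors. That comparison
takes the resolution of the KLS conjecture as an input
(see~\cite{BKL,MilmanKLS} for proofs of the latter). Brazitikos and
Pandis~\cite{BrazitikosPandis} gave a deterministic argument, based on
the slicing theorem, which loses a factor $\sqrt{\log n}$. Paouris and
Pathak~\cite{PaourisPathak} obtained the sharp order without
$\kappa_n$, using stochastic localization, but in Bobkov's maximal
Gaussian measure position instead of the isotropic one.

We avoid these inputs by comparing the Gaussian, not with $X_K$, but
with a vector that has an explicit bounded Stein kernel. Let $Z$ be an
integrable random vector in $\R^n$, and let $H$ be a bounded random
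symmetric matrix on the same probability space. We say that $H$ is a
\emph{Stein kernel} for $Z$ if
\begin{equation}\label{eq_stein}
  \E\ip{Z}{\Phi(Z)}=\E\Tr\big(H\,D\Phi(Z)\big)
\end{equation}
for every bounded $C^1$ map $\Phi:\R^n\to\R^n$ with bounded Jacobian
$D\Phi$. We do not require $H$ to be a function of $Z$. Constant maps
$\Phi$ show that $\E Z=0$.

The proof has two ingredients. In both, and in the rest of the paper,
$G$ is a standard Gaussian vector in $\R^n$, independent of everything
else. The first ingredient involves no log-concavity.

\begin{theorem}\label{thm_comparison}
Let $Z$ be an integrable random vector in $\R^n$, $n\geq2$, with a
Stein kernel $H$ such that
\begin{equation}\label{eq_kernel}
  0\preceq H\preceq\Id\quad\text{almost surely},
  \qquad
  \E H\succeq\tfrac12\Id.
\end{equation}
Then, for every convex body $L\subset\R^n$,
\[
  \E h_L(G)\leq42\sqrt{\log n}\;\E h_L(Z).
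\]
\end{theorem}

The second attaches such a vector to each isotropic body.

\begin{theorem}\label{thm_score}
Let $K\subset\R^n$ be an isotropic convex body, let $e^{-V}$ be the
density of $Y=X_K+G$, and put
\[
  Z=\nabla V(Y),
  \qquad
  H=\nabla^2V(Y).
\]
Then $H$ is a Stein kernel for $Z$, it satisfies~\eqref{eq_kernel}, and
\[
  \E h_K(Z)\leq n.
\]
\end{theorem}

Up to sign, $Z$ is the score of $Y$, and $\E H$ is the Fisher
information matrix of $Y$. Isotropy enters only through the
Cram\'er-Rao inequality, which bounds this matrix from below. The
kernel $H$ may itself be nearly singular, but a sum of about $\log n$
independent copies of it is likely to be large in all directions at
once. This is the only source of the logarithm.

\paragraph{Origin of the ideas.}
Smoothing the support function by the heat flow, bounding the result
from below by Jensen's inequality, and producing the factor $n$ by the
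divergence theorem are all taken from~\cite{Bizeul}. Sums of
independent copies, Gaussian perturbations and matrix concentration
appear in~\cite{Brazitikos}, which is the closest work to ours.
Averages of outer normals, as in~\eqref{eq_normals} below, are used
in~\cite{PaourisPathak}. The fact that the Hessian of a potential is a
Stein kernel for its gradient is Fathi's observation on moment
measures~\cite{Fathi}. There the law of the gradient is given and one
has to solve for the potential, whereas here the potential is explicit.
Lemma~\ref{lem_chernoff} is a case of the matrix Chernoff bound of
Ahlswede and Winter~\cite{AhlswedeWinter}, with their proof. Our
contribution is to apply these tools to the score, together with the
direct comparison in Lemma~\ref{lem_weak}.

Section~\ref{sec_proof} contains the proofs of
Theorems~\ref{thm_comparison}, \ref{thm_score} and~\ref{thm_main}, in
this order, followed by a word on sharpness.

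\paragraph{Notation.}
The symbol $|\cdot|$ stands for the Euclidean norm or the volume, and
$\log$ is the natural logarithm. For symmetric matrices, $A\preceq B$
means that $B-A$ is positive semidefinite. We use repeatedly that
$\Tr(AB)\geq0$ when $A,B\succeq0$. The matrix $x\otimes y$ has entries
$x_iy_j$. The outer unit normal $n_K$ is defined almost everywhere on
$\partial K$ with respect to the surface measure $\dd S$.

\section{The mean-width bound}\label{sec_proof}

We quote two classical results.
\begin{itemize}
\item Pr\'ekopa's theorem~\cite{Prekopa}: the convolution of two
log-concave probability densities on $\R^n$ is log-concave.
\item The Golden-Thompson inequality~\cite{Golden,Thompson}:
$\Tr e^{A+B}\leq\Tr(e^Ae^B)$ for real symmetric matrices $A,B$.
\end{itemize}

\subsection{A Stein kernel argument}

Our first lemma says that a vector dominates a Gaussian as soon as its
Stein kernel is nonnegative, and is large with fixed probability.

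\begin{lemma}\label{lem_weak}
Let $S$ be an integrable random vector in $\R^n$ with a Stein kernel
$T\succeq0$. For every convex body $L\subset\R^n$ and every $t>0$,
\[
  \sqrt t\;\Prob(T\succeq t\Id)\;\E h_L(G)\leq2\,\E h_L(S).
\]
\end{lemma}

\begin{proof}
Set $W=\E h_L(G)$ and $F(x)=\E h_L(x+\sqrt t\,G)$. The function $F$ is
smooth and convex. The function $h_L$ is Lipschitz, and for almost
every $y$ we have $\nabla h_L(y)\in L$ and
$h_L(y)=\ip{y}{\nabla h_L(y)}$. Differentiating first $h_L$ and then
the Gaussian density, we find
\[
  \nabla F(x)=\E\,\nabla h_L(x+\sqrt t\,G)\in L,
  \qquad
  \nabla^2F(x)=\frac1{\sqrt t}\,
  \E\big[G\otimes\nabla h_L(x+\sqrt t\,G)\big].
\]
In particular $\nabla F$ and $\nabla^2F$ are bounded. Taking the trace
gives
\begin{equation}\label{eq_laplacian}
  t\Delta F(x)
  =\E\ip{\sqrt t\,G}{\nabla h_L(x+\sqrt t\,G)}
  \leq\sqrt t\,W,
\end{equation}
and averaging $h_L(y)=\ip{y}{\nabla h_L(y)}$ over $y=x+\sqrt t\,G$
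gives
\begin{equation}\label{eq_euler}
  F(x)=\ip{x}{\nabla F(x)}+t\Delta F(x).
\end{equation}

Let $\Omega$ be the event $\{T\succeq t\Id\}$. On $\Omega$ we have
$t\Delta F(S)\leq\Tr(T\nabla^2F(S))$, because $\nabla^2F\succeq0$.
Outside $\Omega$ this trace is still nonnegative, and we
use~\eqref{eq_laplacian}. Thus
\[
  t\Delta F(S)\leq\Tr\big(T\nabla^2F(S)\big)
  +\sqrt t\,W\,\mathbf 1_{\Omega^c}.
\]
By~\eqref{eq_stein} with $\Phi=\nabla F$, the trace has expectation
$\E\ip{S}{\nabla F(S)}$. Since $S$ is centered, Jensen's inequality
and~\eqref{eq_euler} now yield
\[
  \sqrt t\,W=F(0)\leq\E F(S)
  \leq2\,\E\ip{S}{\nabla F(S)}+\sqrt t\,W\,\Prob(\Omega^c).
\]
Finally $\ip{S}{\nabla F(S)}\leq h_L(S)$, as $\nabla F$ takes its
values in $L$.
\end{proof}

\begin{lemma}\label{lem_chernoff}
Let $H_1,\dots,H_m$ be independent random symmetric $n\times n$
matrices, each satisfying~\eqref{eq_kernel}. For every $t>0$,
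\[
  \Prob(H_1+\dots+H_m\succeq t\Id)\geq1-ne^{t-m/3}.
\]
\end{lemma}

\begin{proof}
By convexity, $e^{-s}\leq1-(1-e^{-1})s$ for $s\in[0,1]$. Hence
\[
  \E e^{-H_j}\preceq\frac{1+e^{-1}}2\Id\preceq e^{-1/3}\Id.
\]
Put $T_0=0$ and $T_j=H_1+\dots+H_j$. The Golden-Thompson inequality and
independence give
\[
  \E\Tr e^{-T_j}
  \leq\E\Tr\big(e^{-T_{j-1}}\,\E e^{-H_j}\big)
  \leq e^{-1/3}\,\E\Tr e^{-T_{j-1}},
\]
so $\E\Tr e^{-T_m}\leq ne^{-m/3}$. If $T_m$ has an eigenvalue below
$t$, then $\Tr e^{-T_m}>e^{-t}$. Markov's inequality finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_comparison}]
Let $k=\lceil\log(2n)\rceil$ and $m=6k$. Take independent copies
$(Z_i,H_i)$ of the pair $(Z,H)$, and set
\[
  S=Z_1+\dots+Z_m,
  \qquad
  T=H_1+\dots+H_m.
\]
Condition on the pairs of index $j\neq i$ and apply~\eqref{eq_stein} to
the translate $\Phi(\,\cdot+\sum_{j\neq i}Z_j)$. This gives
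$\E\ip{Z_i}{\Phi(S)}=\E\Tr(H_i\,D\Phi(S))$. Summing over $i$, we see
that $T\succeq0$ is a Stein kernel for $S$. By
Lemma~\ref{lem_chernoff},
\[
  \Prob(T\succeq k\Id)\geq1-ne^{-k}\geq\frac12.
\]
Lemma~\ref{lem_weak} with $t=k$, followed by the subadditivity of
$h_L$, shows that
\[
  \frac{\sqrt k}2\,\E h_L(G)\leq2\,\E h_L(S)\leq12k\,\E h_L(Z).
\]
Therefore $\E h_L(G)\leq24\sqrt k\,\E h_L(Z)$. To conclude, note that
$k\leq3\log n$ for all $n\geq2$, and that $24\sqrt3<42$.
\end{proof}

\subsection{The score of a smoothed convex body}

\begin{proof}[Proof of Theorem~\ref{thm_score}]
Let $\gamma$ be the standard Gaussian density. The density of $Y$ is
\[
  p(y)=e^{-V(y)}=\frac1{|K|}\int_K\gamma(y-x)\dd x.
\]
It is smooth and positive, and it decays faster than any polynomial,
as does its gradient. By Pr\'ekopa's theorem, $V$ is convex. So is
\[
  \frac{|y|^2}2-V(y)
  =\log\int_Ke^{\ip{x}{y}-|x|^2/2}\dd x+\text{constant},
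\]
by H\"older's inequality. Hence $0\preceq\nabla^2V\preceq\Id$, and in
particular $\nabla V$ grows at most linearly.

Let $f$ be a $C^1$ function with bounded gradient. Since
$p\nabla V=-\nabla p$, an integration by parts gives
\begin{equation}\label{eq_parts}
  \E\big[\partial_jV(Y)f(Y)\big]=\E\,\partial_jf(Y),
  \qquad j=1,\dots,n.
\end{equation}
Choosing $f=\Phi_j\circ\nabla V$ and summing over $j$, we
obtain~\eqref{eq_stein}. Thus $H$ is a Stein kernel for $Z$.

Next, the choices $f(y)=y_i$ and $f=\partial_iV$ in~\eqref{eq_parts}
give $\E\,Z\otimes Y=\Id$ and $\E\,Z\otimes Z=\E H$. Isotropy gives
$\E\,Y\otimes Y=2\Id$. Expanding, we get the Cram\'er-Rao bound
\[
  0\preceq\E\Big[\Big(Z-\frac Y2\Big)\otimes\Big(Z-\frac Y2\Big)\Big]
  =\E H-\frac12\Id,
\]
and~\eqref{eq_kernel} is proved.

It remains to estimate $\E h_K(Z)$. The divergence theorem applies to
$K$, whose boundary is Lipschitz, and gives
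\begin{equation}\label{eq_normals}
  p(y)\nabla V(y)
  =\frac1{|K|}\int_K\nabla_x\big[\gamma(y-x)\big]\dd x
  =\frac1{|K|}\int_{\partial K}\gamma(y-x)\,n_K(x)\dd S(x).
\end{equation}
Apply the sublinear function $h_K$ to both sides and integrate in $y$.
As $h_K(n_K(x))=\ip{x}{n_K(x)}$, we arrive at
\[
  \E h_K(Z)
  \leq\frac1{|K|}\int_{\partial K}h_K(n_K(x))\dd S(x)
  =\frac1{|K|}\int_K\operatorname{div}(x)\dd x=n.
  \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

Let $K$ be isotropic. Theorem~\ref{thm_comparison}, applied with $L=K$
to the vector $Z$ of Theorem~\ref{thm_score}, gives
\[
  \E h_K(G)\leq42\,n\sqrt{\log n}.
\]
In polar coordinates $\E h_K(G)=\E|G|\,M^*(K)$, and
$\E|G|\geq n^{-1/2}\,\E\norm{G}_1=\sqrt{2n/\pi}$. Therefore
\[
  M^*(K)\leq42\sqrt{\pi/2}\,\sqrt{n\log n}\leq53\sqrt{n\log n}.
  \tag*{$\square$}
\]

\begin{remark}
Applying $h_L$ instead of $h_K$ to~\eqref{eq_normals}, the same proof
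shows that
\[
  \E h_L(G)\leq\frac{42\sqrt{\log n}}{|K|}
  \int_{\partial K}h_L(n_K(x))\dd S(x)
\]
for every isotropic convex body $K$ and every convex body $L$ in
$\R^n$, $n\geq2$. With an unspecified constant, this mixed-volume
estimate is among the results described
in~\cite[Section~1.3]{Brazitikos}.
\end{remark}

\subsection{Optimality of the estimates}

We recall the example from~\cite{Bizeul}. The isotropic cross-polytope
is the unit ball of $\ell_1^n$ dilated by
$r_n=\sqrt{(n+1)(n+2)/2}$. Its support function is
$r_n\norm{\cdot}_\infty$, whose Gaussian mean is of order
$n\sqrt{\log n}$. So Theorem~\ref{thm_main} is sharp up to the
constant. In view of Theorem~\ref{thm_score}, the same body shows that
the factor $\sqrt{\log n}$ in Theorem~\ref{thm_comparison} has the
correct order.

\end{document}
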